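# A Short Proof of Strong Convergence for the Multi-Step Inertial Hybrid and Shrinking Tseng Algorithms with Meir–Keeler Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yuan and Jiang introduced two inertial projection algorithms, anchored by a Meir–Keeler contraction, for the inclusion $0\in Fx+Gx$ in a real Hilbert space. They proved strong convergence when $F$ is monotone and Lipschitz continuous, $G$ is maximal monotone, and a solution exists. We give one short proof for both algorithms under the same hypotheses. The iterates are compared with a second orbit of the same projected maps, which shows directly that they form a Cauchy sequence. The argument needs neither the Meir–Keeler fixed point theorem, nor Suzuki's contraction lemma, nor Mosco convergence, nor estimates for resolvents.

**Keywords:** Meir–Keeler contraction; Tseng's method; hybrid projection method; shrinking projection method; variational inclusion

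**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

### 1.1. Variational Inclusion Problem

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and Lipschitz continuous, and let $G:H\to 2^H$ be maximal monotone. We are concerned with the inclusion

$$0\in Fx+Gx,$$

whose solution set $\Omega$ is assumed to be nonempty.

In 2000, Tseng [2] approximated a solution weakly by the iteration

$$y_n=(I+\gamma_nG)^{-1}(x_n-\gamma_nFx_n),\qquad x_{n+1}=y_n-\gamma_n(Fy_n-Fx_n),$$

with suitable step sizes $\gamma_n$. In 2020, Tan, Zhou and Qin [3] obtained strongly convergent inertial versions by adding a hybrid [4] or shrinking [5] projection of a fixed anchor point. In 2021, Wang, Yuan and Jiang [1] allowed several inertial terms, a vanishing tolerance, and a moving anchor $f(x_n)$, where $f$ is a Meir–Keeler contraction [6]. Their two convergence theorems are the subject of this note.

### 1.2. Fixed Point Problem

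The main difficulty in [1] is the convergence of a recursion

$$x_{n+1}=P_{K_{n+1}}f(x_n), \tag{1}$$

where the $K_n$ are decreasing closed convex sets with a common point. For Meir–Keeler contractions, such recursions go back, to our knowledge, to Kimura and Nakajo [7]; see also [8,9].

The proof in [1], which is the simplest earlier one we know, has three stages. The Meir–Keeler theorem supplies a fixed point $z$ of $P_{\bigcap K_n}f$. Tsukada's theorem on Mosco convergence [10] gives $P_{K_n}f(z)\to z$. Finally, $x_n\to z$ is deduced from

$$\|x_{n+1}-z\|\le\|f(x_n)-f(z)\|+\|P_{K_{n+1}}f(z)-z\|. \tag{2}$$

Because of the error term in (2), the distances to $z$ need not decrease. This leads to a proof by contradiction with two cases. One case requires Suzuki's lemma [11], which says that a Meir–Keeler contraction on a convex set has a uniform contraction factor on pairs of points at least a given positive distance apart. The related treatments of Halpern-type methods in [11–13] also rest on that lemma.

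We compare $\{x_n\}$ with a second solution of (1), started late at an approximate fixed point. No error term appears between two solutions, so the definition of a Meir–Keeler contraction is enough to make them approach each other. The second solution never leaves a small ball, and so $\{x_n\}$ is Cauchy.

Our contribution is this route to the convergence of (1). Its ingredients have precedents. Lemma 1 below is the opening step of Meir and Keeler's proof [6], written for two arbitrary sequences. The invariant ball is a classical device and occurs in Case 1 of the proof in [1]. Trajectories of a sequence of Lipschitz maps are compared in [14], and approximate fixed points replace an exact limit in the quantitative work of Kohlenbach and Pinto [13]. The estimate for nested projections is familiar from [4,5].

## 2. Preliminaries

We use the following textbook facts [15]. For a nonempty closed convex set $K\subset H$, the metric projection $P_K$ is nonexpansive, and a point $q\in K$ satisfies

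$$q=P_Kx\iff\langle x-q,u-q\rangle\le0\quad\text{for all }u\in K. \tag{3}$$

Expanding the square in $\|u-x\|^2$ then gives

$$\|u-P_Kx\|^2\le\|u-x\|^2-\|P_Kx-x\|^2\quad\text{for all }u\in K. \tag{4}$$

An operator $G:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Gx$ and $v\in Gy$. It is *maximal monotone* if it also has no proper monotone extension. In that case $(I+\gamma G)^{-1}$ is a single-valued map defined on all of $H$ for every $\gamma>0$. If moreover $F:H\to H$ is monotone and Lipschitz continuous, then $(F+G)^{-1}(0)$ is closed and convex. These last two facts serve only to define the algorithms and the projection $P_\Omega$.

**Definition 1** ([6])**.** A map $f:H\to H$ is a *Meir–Keeler contraction* if for every $r>0$ there is $\delta>0$ such that, for all $x,y\in H$,

$$\|x-y\|<r+\delta\ \Longrightarrow\ \|f(x)-f(y)\|<r. \tag{5}$$

We may always take $\delta\le r$. The choice $r=\|x-y\|$ shows that

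$$\|f(x)-f(y)\|<\|x-y\|\quad\text{whenever }x\ne y. \tag{6}$$

In particular, $f$ is nonexpansive.

**Lemma 1.** *Let $f$ be a Meir–Keeler contraction. If two sequences in $H$ satisfy $\|a_{n+1}-b_{n+1}\|\le\|f(a_n)-f(b_n)\|$ for all $n\ge N$, then $a_n-b_n\to0$.*

**Proof.** For $n\ge N$, the numbers $\|a_n-b_n\|$ are nonincreasing, so they tend to their infimum $r$. If $r>0$, take $\delta$ as in (5). One of the numbers is below $r+\delta$, and then the next is below $r$, which is impossible. $\square$

**Lemma 2.** *Let $f$ be a Meir–Keeler contraction, and let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $H$ with a common point. Then every sequence $\{x_n\}$ satisfying (1) converges strongly.*

**Proof.** For $x\in H$, the distances $d(x,K_n)$ are nondecreasing, and they are bounded because the sets have a common point. By (4),

$$\|P_{K_m}x-P_{K_n}x\|^2\le d(x,K_m)^2-d(x,K_n)^2\qquad(m\ge n),$$

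so $\{P_{K_n}x\}$ is Cauchy. Hence the maps $T_n=P_{K_{n+1}}f$ converge pointwise to a map $T$. Since projections are nonexpansive,

$$\|T_nx-T_ny\|\le\|f(x)-f(y)\|,\qquad \|Tx-Ty\|\le\|f(x)-f(y)\|. \tag{7}$$

Fix $r>0$ and take $\delta\le r$ as in (5). By (7), Lemma 1 applies to the sequences $\{T^nx_1\}$ and $\{T^{n+1}x_1\}$, so some point $a$ satisfies $\|Ta-a\|<\delta$. Choose $N$ with $\|T_na-a\|<\delta$ for all $n\ge N$, and define a second orbit by

$$u_N=a,\qquad u_{n+1}=T_nu_n\quad(n\ge N).$$

If $\|u_n-a\|<r+\delta$, then (7) and (5) give

$$\|u_{n+1}-a\|\le\|f(u_n)-f(a)\|+\|T_na-a\|<r+\delta.$$

Thus $\|u_n-a\|<r+\delta\le2r$ for all $n\ge N$. By (7) and Lemma 1 again, $x_n-u_n\to0$. Hence $\|x_n-a\|<3r$ for all large $n$. So for every $r>0$ some tail of $\{x_n\}$ has diameter at most $6r$, and the sequence is Cauchy. $\square$

## 3. Algorithms

The hypotheses are those of [1]:

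- **(A1)** $F:H\to H$ is monotone and Lipschitz continuous with constant $L>0$.
- **(A2)** $G:H\to2^H$ is a maximal monotone operator.
- **(A3)** $f$ is a Meir–Keeler contraction on $H$.
- **(A4)** The set $\Omega=(F+G)^{-1}(0)$ is nonempty.

The data are points $x_0,x_1\in H$, numbers $\gamma_1>0$ and $\mu\in(0,1)$, an integer $s\ge1$, bounded real sequences $\{\alpha_{i,n}\}_n$ for $1\le i\le s$, and tolerances $\varepsilon_n\ge0$ with $\varepsilon_n\to0$.

Put $K_1=H$. At stage $n\ge1$, both algorithms compute

$$
\begin{aligned}
w_n&=x_n+\sum_{i=1}^{\min\{s,n\}}\alpha_{i,n}(x_{n-i+1}-x_{n-i}),\\
y_n&=(I+\gamma_nG)^{-1}(w_n-\gamma_nFw_n),\\
z_n&=y_n-\gamma_n(Fy_n-Fw_n),\\
\gamma_{n+1}&=\begin{cases}\min\left\{\gamma_n,\dfrac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\right\}&\text{if }Fw_n\ne Fy_n,\\ \gamma_n&\text{otherwise.}\end{cases}
\end{aligned}
$$

With $\theta_n=\mu\gamma_n/\gamma_{n+1}$, they then set

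$$
\begin{aligned}
D_n&=\{u\in H:\|z_n-u\|^2\le\|w_n-u\|^2-(1-\theta_n^2)\|y_n-w_n\|^2+\varepsilon_n\},\\
x_{n+1}&=P_{K_n\cap D_n}f(x_n).
\end{aligned}
$$

They differ only in the set passed to the next stage.

**Algorithm 1 (hybrid).** $K_{n+1}=\{u\in K_n:\langle f(x_n)-x_{n+1},u-x_{n+1}\rangle\le0\}$.

**Algorithm 2 (shrinking).** $K_{n+1}=K_n\cap D_n$.

The first is Algorithm 7 of [1], where $K_n$ and $D_n$ are called $Q_n$ and $C_n$. The second is Algorithm 8 of [1], where $K_n$ is called $C_n$.

The next lemma collects the usual estimates for a Tseng step [1–3]. We include the proof.

**Lemma 3.** *Assume (A1) and (A2), and suppose that $x_0,\dots,x_n$ have been constructed. Then:*

*(i) $\gamma_n\ge\gamma_{n+1}\ge\min\{\gamma_1,\mu/L\}$;*

*(ii) $v_n:=(w_n-z_n)/\gamma_n$ belongs to $Fy_n+Gy_n$;*

*(iii) $D_n$ is closed and convex, and contains $\Omega$.*

**Proof.** Whenever the quotient in the step size rule is used, it is at least $\mu/L$. This gives (i) by induction. The definition of $y_n$ says that $(w_n-y_n)/\gamma_n-Fw_n\in Gy_n$. Adding $Fy_n$ gives (ii).

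The inequality defining $D_n$ is affine in $u$, because $\|u\|^2$ cancels. So $D_n$ is closed and convex. Let $p\in\Omega$. By (ii) and the monotonicity of $F+G$, we have $\langle v_n,y_n-p\rangle\ge0$. The step size rule gives $\|z_n-y_n\|\le\theta_n\|y_n-w_n\|$. Expanding both squares about $y_n$, we find

$$
\begin{aligned}
\|z_n-p\|^2-\|w_n-p\|^2&=\|z_n-y_n\|^2-\|w_n-y_n\|^2-2\gamma_n\langle v_n,y_n-p\rangle\\
&\le-(1-\theta_n^2)\|y_n-w_n\|^2.
\end{aligned}
$$

Since $\varepsilon_n\ge0$, it follows that $p\in D_n$. $\square$

## 4. Main Results

The following statement combines Theorems 1 and 2 of [1].

**Theorem 1.** *Under (A1)–(A4), with the data of Section 3, Algorithms 1 and 2 are well defined. The map $P_\Omega f$ has exactly one fixed point $x^*\in\Omega$, and the iterates $x_n$ of either algorithm converge strongly to it.*

**Proof.** We treat the two algorithms together, in three steps.

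*Step 1. The iterates exist and converge.*

Suppose that $K_n$ is closed and convex and contains $\Omega$, as is true for $n=1$. By Lemma 3(iii), the same holds for $K_n\cap D_n$, so $x_{n+1}$ exists. The set $K_{n+1}$ is closed and convex, and

$$\Omega\subset K_n\cap D_n\subset K_{n+1}\subset K_n,\qquad x_{n+1}=P_{K_{n+1}}f(x_n). \tag{8}$$

For Algorithm 2 this is immediate. For Algorithm 1, applying (3) to $K_n\cap D_n$ gives $K_n\cap D_n\subset K_{n+1}$. In particular $x_{n+1}\in K_{n+1}$, and applying (3) to $K_{n+1}$ gives the projection formula.

By induction, (8) holds for all $n$. The run of the algorithm has now determined the sets $K_n$. Lemma 2, applied to this fixed sequence of sets, shows that $x_n$ converges strongly to some $x^*\in H$.

*Step 2. The limit belongs to $\Omega$.*

The inertial coefficients are bounded and $x_{n+1}-x_n\to0$, so $w_n\to x^*$. By Lemma 3(i), $\gamma_n$ has a positive limit, so $\theta_n\to\mu<1$. Since $x_{n+1}\in D_n$,

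$$\|z_n-x_{n+1}\|^2+(1-\theta_n^2)\|y_n-w_n\|^2\le\|w_n-x_{n+1}\|^2+\varepsilon_n\longrightarrow0.$$

Thus $z_n\to x^*$ and $y_n\to x^*$, and hence $v_n\to0$.

By Lemma 3(ii), $\langle v_n-Fy_n-v,\,y_n-y\rangle\ge0$ whenever $v\in Gy$. In the limit, $\langle-Fx^*-v,\,x^*-y\rangle\ge0$. The maximality of $G$ gives $-Fx^*\in Gx^*$, that is, $x^*\in\Omega$.

*Step 3. The limit is the only fixed point of $P_\Omega f$.*

For $p\in\Omega$, (8) and (3) give $\langle f(x_n)-x_{n+1},p-x_{n+1}\rangle\le0$. Letting $n\to\infty$, we obtain $\langle f(x^*)-x^*,p-x^*\rangle\le0$. Hence $x^*=P_\Omega f(x^*)$ by (3). By (6), the map $P_\Omega f$ strictly decreases the distance between distinct points, so it has no other fixed point. $\square$

**Remark 1.** The projection formula in (8) and the passage to the limit in Step 3 are taken from [1]. Step 2 uses the standard closedness argument for a maximal monotone graph in place of the resolvent estimates of [1].

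## 5. Applications

The minimization results [1, Theorems 3 and 4] follow by the usual specialization.

**Theorem 2.** *Let $g:H\to\mathbb R$ be convex and Gâteaux differentiable with Lipschitz continuous gradient, and let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that $\Psi=\operatorname{argmin}(g+h)$ is nonempty and that (A3) holds. With $F=\nabla g$, $G=\partial h$ and the data of Section 3, both algorithms converge strongly to the unique fixed point of $P_\Psi f$.*

**Proof.** The gradient $\nabla g$ is monotone, $\partial h$ is maximal monotone, and $(\nabla g+\partial h)^{-1}(0)=\Psi$ [15]. Hence Theorem 1 applies. $\square$

In this setting the resolvent $(I+\gamma_n\partial h)^{-1}$ is the proximal map $\operatorname{prox}_{\gamma_nh}$, so the two schemes are Algorithms 9 and 10 of [1].

## 6. Conclusions

We have proved both strong convergence theorems of Wang, Yuan and Jiang under their hypotheses (A1)–(A4) and with their full range of parameters. The proof of Theorem 1 quotes only the textbook facts at the start of Section 2. It is simpler than the proof in [1] in the following respects.

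(i) Comparing two orbits of the same maps removes the error term in (2). Suzuki's lemma [1, Lemma 2], the two cases, and the separate boundedness estimate are then unnecessary.

(ii) The limit is not identified in advance. The Meir–Keeler fixed point theorem and Tsukada's theorem [1, Lemmas 1 and 6] are not used, and no weak or Mosco convergence appears. The existence of the fixed point of $P_\Omega f$ comes out of the proof.

(iii) The limit solves the inclusion by the definition of maximal monotonicity. This replaces the fixed point description of $\Omega$ and the comparison of resolvents with different parameters [1, Lemmas 4 and 5].
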